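\documentclass[reprint, amsmath, amssymb, pra, nofootinbib, floatfix]{revtex4-2}

\usepackage[colorlinks, citecolor=blue, linkcolor=blue, urlcolor=blue]{hyperref}
\usepackage[T1]{fontenc}
\usepackage{amsthm, bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\W}{\mathrm{W}_1}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Certification limits of quantum generative models from the symmetry of the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A kernel test of a quantum generative model can overlook a defect that is large in transport distance.
Leyton-Ortega and Hamilton made this exact for parity defects on $n$ bits: they evaluated both metrics and showed that the largest squared discrepancy a normalized kernel can guarantee against all such defects of strength $\beta$ is $\beta^2/(2^n-1)$.
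We prove their theorem at full strength by symmetry, without Fourier analysis.
A parity defect and a mode collapse are the same construction, extra weight spread evenly over an affine subspace, and one short lemma evaluates the metrics for every subspace.
Their tolerance-window theorem is then a substitution.
A random relabeling of the outcomes reduces any kernel to a single number, which gives the minimax bound and its extremal kernel together.
Their redundancy inequality follows, in a stronger form and without a feature space, from an estimate on one row of the kernel matrix, and their Fisher-trace identity follows from one shift of a parameter.
\end{abstract}

\maketitle

%% ============================================================
\section{Introduction}\label{sec:intro}

A quantum circuit Born machine produces bitstrings by measuring the output of a parameterized circuit~\cite{Liu2018,Benedetti2019}.
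After training, its distribution is compared with a target, often through the Wasserstein-1 distance or the maximum mean discrepancy (MMD)~\cite{Gretton2012}.
What such a comparison establishes depends on which defects each metric can see.

Leyton-Ortega and Hamilton~\cite{LH2026} recently answered this question in three theorems.
The parity theorem evaluates both metrics on the parity perturbations of the uniform distribution and finds the exact minimax discrepancy over all normalized kernels.
The window theorem locates the tolerances at which the discrepancy rejects a partly collapsed generator that the transport distance accepts.
The redundancy theorem states when the discrepancy cannot change a verdict.
A further proposition shows that the Fisher trace of a real-amplitude circuit says nothing about the fit.
We take the parity theorem as the main result, and we prove all four.

Earlier work treats the discrepancy on bitstrings through its expansion in parities.
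Rudolph \emph{et al.}~\cite{Rudolph2024} use this expansion for the Gaussian kernel and Kurkin \emph{et al.}~\cite{Kurkin2025} for all stationary kernels, and the proof of the parity theorem in Ref.~\cite{LH2026}, the only one we know, rests on it as well.
That proof builds a transport plan and a dual potential for the parity family, and the collapse family receives a separate calculation.
Bounds on the discrepancy by a transport distance go back to Sriperumbudur \emph{et al.}~\cite{Sriperumbudur2010}, and Vayer and Gribonval~\cite[Sec.~2.1]{Vayer2023} characterize the admissible constants.
These arguments, like that of Ref.~\cite{LH2026}, pass through the Hilbert space of the kernel.

Here we work with the kernel matrix and the symmetries of the cube.
Both defect families mix the uniform distribution with the uniform distribution on an affine subspace, a point in one case and a hyperplane in the other.
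For any such mixture, translation symmetry reduces the transport problem to the mean distance from the subspace, and the discrepancy to one row of the kernel matrix.
For an arbitrary kernel, averaging over affine relabelings leaves only its mean off-diagonal entry.

The devices are classical, and our contribution is their use here.
The optimality of nearest-point transport comes from quantization theory~\cite{Pollard1982,Canas2012}.
The pairwise uniformity of random affine maps is familiar from hashing~\cite{Carter1979}, and averaging over a group is the usual invariance argument for minimax problems~\cite{Lehmann2005}.
We prove each fact in the form in which we need it, so no argument below depends on a cited result.

Section~\ref{sec:setup} sets the notation, and Sec.~\ref{sec:fisher} treats the Fisher trace.
Section~\ref{sec:defects} states two lemmas and the three theorems, numbered as in Ref.~\cite{LH2026}.
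Section~\ref{sec:discussion} compares the proofs, Sec.~\ref{sec:conclusion} concludes, and Appendix~\ref{app:proofs} contains every proof.

\section{Setting}\label{sec:setup}

We regard $\{0,1\}^n$ as a vector space over $\mathbb{F}_2$ with $N = 2^n$ elements and Hamming distance $d_H$.
The uniform distribution on the cube is $u$, and that on a subset $A$ is $u_A$.

\subsection{Metrics and kernels}

For a metric $C$, the transport distance $\W(p,q;C)$ is the minimum of $\E\,C(X,Y)$ over couplings of $X \sim p$ and $Y \sim q$.
We omit $C$ when it is $d_H$.
If $|f(x) - f(y)| \leq L\,C(x,y)$ for all $x, y$, averaging over an optimal coupling gives
\begin{equation}\label{eq:lip}
	|\E_p f - \E_q f| \leq L\,\W(p,q;C),
\end{equation}
the elementary half of Kantorovich duality.
With $C = d_H$ and $f$ the indicator of $\{p > q\}$, it shows that $\TV(p,q) = \tfrac12\|p - q\|_1$ is at most $\W(p,q)$.

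A kernel $k$ is given by a real positive-semidefinite matrix $K_{xy} = k(x,y)$, and it is \emph{normalized} if its diagonal entries equal one.
Its squared discrepancy is
\begin{equation}\label{eq:mmd}
	\MMD_k^2(p,q) = (p - q)^{\top} K\,(p - q).
\end{equation}
The RBF--Hamming kernel of bandwidth $\gamma > 0$ is $k(x,y) = t^{d_H(x,y)}$, and throughout
\begin{equation}
	t = e^{-\gamma}, \qquad b = \frac{1 - t}{2}, \qquad c = \frac{1 + t}{2}.
\end{equation}
The centered kernel $k_*$ equals $1$ on the diagonal and $-1/(N-1)$ off it.
It is normalized, since its matrix is $N/(N-1)$ times the orthogonal projection onto the vectors of sum zero.

\subsection{Decision rules}

Fix tolerances $\tau_{\W} > 0$ and $\tau_{\MMD} \geq 0$ and a window $\eta > 0$.
The transport rule $D_1$ passes a pair exactly when $\W \leq \tau_{\W}$.
The escalation rule $D_4$ of Ref.~\cite{LH2026} returns the same verdict, except that it fails the pairs with
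\begin{equation}\label{eq:mismatch}
	\tau_{\W} - \eta < \W \leq \tau_{\W}, \qquad \MMD_k^2 > \tau_{\MMD}.
\end{equation}
These pairs form the \emph{mismatch region}.

\section{The Fisher trace as a sum of probabilities}\label{sec:fisher}

Let $\psi = \psi_{\bm\theta}$ be the output state of a circuit with parameters $\bm\theta \in \mathbb{R}^d$, and let $p = p_{\bm\theta}$ be its Born distribution.
The two Fisher matrices are
\begin{align*}
	(F_{\mathrm{cl}})_{jl} &= \sum_{x:\,p(x) > 0} \frac{\partial_j p(x)\,\partial_l p(x)}{p(x)},\\
	(F_{\mathrm{Q}})_{jl} &= 4\operatorname{Re}\bigl[\langle\partial_j\psi|\partial_l\psi\rangle - \langle\partial_j\psi|\psi\rangle\langle\psi|\partial_l\psi\rangle\bigr].
\end{align*}
Let $\mathcal{Z}$ be the set of parameters at which some amplitude vanishes while its gradient does not.

\begin{proposition}[Fisher trace]\label{prop:fisher}
	Assume that $\psi_{\bm\theta}$ is real for all $\bm\theta$, and that each $\theta_j$ occurs in exactly one gate, $\exp(-i\theta_j G_j/2)$, with $G_j$ Hermitian and $G_j^2 = I$.
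	\begin{enumerate}
		\item[\textup{(a)}] At every $\bm\theta$, $\Tr F_{\mathrm{Q}} = d$ and
		\begin{equation}\label{eq:trace}
			\Tr F_{\mathrm{cl}} = \sum_{j=1}^{d} p_{\bm\theta + \pi\bm e_j}(\operatorname{supp} p_{\bm\theta}) \leq d.
		\end{equation}
		\item[\textup{(b)}] Off $\mathcal{Z}$, $F_{\mathrm{cl}} = F_{\mathrm{Q}}$. On $\mathcal{Z}$, $\Tr F_{\mathrm{cl}} < d$.
	\end{enumerate}
	In particular, a minimal parameterization, $d = 2^n - 1$, has $\Tr F_{\mathrm{cl}} = 2^n - 1$ off $\mathcal{Z}$.
\end{proposition}

The equality of the two matrices for real states is due to Facchi \emph{et al.}~\cite{Facchi2010}.
The proof in Appendix~\ref{app:fisher} uses the shift by $\pi$ through which Mari \emph{et al.}~\cite[Eq.~(17)]{Mari2021} express the diagonal of the quantum metric.
Each diagonal entry of $F_{\mathrm{cl}}$ becomes a probability, so the Braunstein--Caves inequality~\cite{Braunstein1994} is not needed.

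\section{Defects and the scope of the two metrics}\label{sec:defects}

\subsection{Subspace defects}

A metric or a kernel is \emph{translation invariant} if its value at $(x,y)$ depends only on $x + y$, as for $d_H$ and the RBF--Hamming kernel.
We write $C(x,A) = \min_{a \in A} C(x,a)$.

\begin{lemma}[Subspace defects]\label{lem:subspace}
	Let $A = x_0 + V$ with $V$ a linear subspace, and let $q = (1 - \lambda)u + \lambda u_A$ with $0 \leq \lambda \leq 1$.
	For a translation-invariant metric $C$ and kernel $k$,
	\begin{align}
		\TV(u,q) &= \lambda\,(1 - |A|/N), \label{eq:sub_tv}\\
		\W(u,q;C) &= \lambda\,\E_u C(\cdot,A), \label{eq:sub_w}\\
		\MMD_k^2(u,q) &= \lambda^2\bigl[\E_{u_A} k(x_0,\cdot) - \E_u k(x_0,\cdot)\bigr]. \label{eq:sub_mmd}
	\end{align}
\end{lemma}

The proof, in Appendix~\ref{app:lemmas}, rests on the fact that translations by $V$ carry any point of $A$ to any other.
Moving a uniform string to a nearest point of $A$ therefore covers $A$ evenly, and the witness function $K(q - u)$ of Ref.~\cite{Gretton2012} is constant on $A$.

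\subsection{The tolerance window from a point}

When $A$ is a single string, the defect is a mode collapse.

\begin{theorem}[Tolerance-mismatch window]\label{thm:window}
	Let $k$ be the RBF--Hamming kernel, let $q_\lambda = (1 - \lambda)u + \lambda\delta_{x_0}$ with $0 < \lambda \leq 1$, and put $\Phi_n = 1 - c^n$. Then
	\begin{enumerate}
		\item[\textup{(a)}] $\W(u,q_\lambda) = \lambda n/2$;
		\item[\textup{(b)}] $\TV(u,q_\lambda) = \lambda(1 - 2^{-n})$;
		\item[\textup{(c)}] $\MMD_k^2(u,q_\lambda) = \lambda^2\Phi_n$.
	\end{enumerate}
	Suppose that $0 < \eta < \tau_{\W}$ and
	\begin{equation}\label{eq:condition}
		\tau_{\MMD} \leq \bigl[2(\tau_{\W} - \eta)/n\bigr]^2\,\Phi_n,
	\end{equation}
	or equivalently $\eta \leq \eta_{\max}(n) = \tau_{\W} - \tfrac{n}{2}\sqrt{\tau_{\MMD}/\Phi_n}$.
	Then $(u,q_\lambda)$ lies in the mismatch region whenever
	\begin{equation}\label{eq:interval}
		2(\tau_{\W} - \eta)/n < \lambda \leq 2\tau_{\W}/n.
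	\end{equation}
	In particular, that region is nonempty if $\tau_{\W} - \eta < n/2$.
\end{theorem}

The last proviso says only that the interval of Eq.~\eqref{eq:interval} meets $(0,1]$, which Ref.~\cite{LH2026} leaves implicit.
For the uniform target it is necessary, because the independent coupling gives $\W(u,q) \leq n/2$ for every $q$.
The proof is a substitution into Lemma~\ref{lem:subspace} (Appendix~\ref{app:theorems}).

\subsection{Correlation order from a hyperplane}

For a nonempty set $S$ of qubits, let $\chi_S(x) = (-1)^{\sum_{i \in S} x_i}$.
When $A$ is the hyperplane $\{\chi_S = 1\}$, the defect is a parity bias.

\begin{theorem}[Parity defects]\label{thm:parity}
	For $0 < \beta < 1$ and $S \neq \varnothing$, let $q_{S,\beta} = (1 + \beta\chi_S)/N$.
	This distribution has full support, its marginals on fewer than $|S|$ qubits are uniform, and $n$ single-qubit rotations followed by $|S| - 1$ CNOT gates prepare it.
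	\begin{enumerate}
		\item[\textup{(a)}] $\TV(u,q_{S,\beta}) = \W(u,q_{S,\beta}) = \beta/2$.
		\item[\textup{(b)}] With $r = |S|$, the RBF--Hamming kernel has $\MMD_k^2(u,q_{S,\beta}) = \beta^2 c^{\,n-r} b^{\,r}$. For $\gamma = 1/n$ and fixed $r$, this is $e^{-1/2}\beta^2(2n)^{-r}[1 + O(n^{-1})]$.
		\item[\textup{(c)}] Every normalized kernel satisfies
		\begin{equation}\label{eq:minimax}
			\min_{S \neq \varnothing} \MMD_k^2(u,q_{S,\beta}) \leq \frac{\beta^2}{2^n - 1}.
		\end{equation}
		The kernel $k_*$ attains this value at every $S$, so the bound is the exact maximum of the left-hand side over normalized kernels.
	\end{enumerate}
\end{theorem}

Parts (a) and (b) are again substitutions into Lemma~\ref{lem:subspace}.
In part (c) the kernel need not have any symmetry, but the family of defects does: an invertible affine map sends a parity to a parity, up to sign.
The next lemma exploits this.

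\begin{lemma}[Relabeling]\label{lem:relabel}
	Let $k$ be a normalized kernel and $v$ a real function on the cube with $\sum_x v(x) = 0$.
	For some invertible affine map $g$, the function $v_g = v \circ g^{-1}$ satisfies
	\begin{equation}\label{eq:relabel}
		v_g^{\top} K v_g \leq \frac{N}{N - 1}\,\|v\|_2^2.
	\end{equation}
	For $k = k_*$, equality holds for every $g$.
\end{lemma}

The proof, in Appendix~\ref{app:lemmas}, also shows where $k_*$ comes from.
Averaging over $g$ makes all off-diagonal entries of a kernel equal, and $-1/(N-1)$ is the smallest common value that positivity permits.

\subsection{The redundancy boundary from one row of the kernel}

The last theorem concerns arbitrary pairs of distributions.

\begin{theorem}[Redundancy boundary]\label{thm:redundancy}
	For the RBF--Hamming kernel and all $p, q$,
	\begin{align}
		\MMD_k^2(p,q) &\leq 2(1 - e^{-\gamma})\,\TV(p,q)\,\W(p,q) \label{eq:mixed}\\
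		&\leq 2(1 - e^{-\gamma})\,\W(p,q)^2. \label{eq:redundancy}
	\end{align}
	Both are equalities for $p = \delta_x$ and $q = (1 - w)\delta_x + w\delta_y$ with $d_H(x,y) = 1$ and $0 \leq w \leq 1$.
	For $0 < \tau_{\W} \leq 1$ and any $\eta > 0$, the rules $D_4$ and $D_1$ agree on all pairs if and only if $\tau_{\MMD} \geq 2(1 - e^{-\gamma})\tau_{\W}^2$.
\end{theorem}

Equation~\eqref{eq:redundancy}, its extremal pair and the decision statement are those of Ref.~\cite{LH2026}.
The stronger Eq.~\eqref{eq:mixed} is what results from applying Eq.~\eqref{eq:lip} to a row of $K$ (Appendix~\ref{app:theorems}).
On the collapse family it improves Eq.~\eqref{eq:redundancy} by the factor $\W/\TV > n/2$.

\section{Discussion and limitations}\label{sec:discussion}

The proofs in Ref.~\cite{LH2026} are already elementary, and the saving here consists of steps that disappear.
Lemma~\ref{lem:subspace} replaces the separate transport calculations for collapse and for parity.
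It also replaces both discrepancy calculations, one through mean embeddings and a binomial sum, the other through the $2^n$-term Fourier expansion of the kernel.
Neither the orthogonality nor the completeness of the parities is used.
In Theorem~\ref{thm:redundancy}, one scalar estimate replaces the feature map, the Hamming paths and two applications of the triangle inequality in Hilbert space.

For Eq.~\eqref{eq:minimax} taken alone, the trace argument of Ref.~\cite{LH2026} is about as short as Lemma~\ref{lem:relabel}.
The gain there is that the bound and its attainment come from one computation, valid for any defect.
For example, affine maps permute the affine subspaces of codimension $m$, and each has $\|u_A - u\|_2^2 = (2^m - 1)/N$.
Writing $q_A = (1 - \lambda)u + \lambda u_A$, we obtain at once
\begin{equation}
	\max_{k}\ \min_{\operatorname{codim} A = m} \MMD_k^2(u,q_A) = \lambda^2\,\frac{2^m - 1}{2^n - 1},
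\end{equation}
where $k$ ranges over normalized kernels.
Likewise, Eq.~\eqref{eq:sub_w} covers the weighted and circuit-structure costs of Ref.~\cite{LH2026}, since both are translation invariant.

All statements here concern exact distributions.
We do not revisit the finite-sample false-pass bound or the numerical studies of Ref.~\cite{LH2026}.

\section{Conclusion}\label{sec:conclusion}

Mode collapse and parity bias are the smallest and the largest proper subspace defects, and translation symmetry evaluates both at once.
Affine symmetry then determines how well any normalized kernel can detect its least visible parity.
With one Lipschitz estimate and one parameter shift, these two observations recover the three theorems and the Fisher-trace identity of Ref.~\cite{LH2026}.

%% ============================================================
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:fisher}}\label{app:fisher}

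\begin{proof}
	Since $e^{-i\pi G_j/2} = -iG_j$, the vector $\phi_j = 2\,\partial_j\psi$ equals $\psi_{\bm\theta + \pi\bm e_j}$, so it is a real unit vector.
	We have $\partial_j p(x) = \psi(x)\phi_j(x)$, and summing over $x$ gives $\langle\psi|\phi_j\rangle = 0$.
	The definitions therefore read
	\begin{align*}
		(F_{\mathrm{Q}})_{jl} &= \sum_x \phi_j(x)\phi_l(x),\\
		(F_{\mathrm{cl}})_{jl} &= \sum_{x:\,\psi(x) \neq 0} \phi_j(x)\phi_l(x).
	\end{align*}
	Taking traces gives (a).
	Off $\mathcal{Z}$ every term omitted from the second sum is zero, and on $\mathcal{Z}$ some omitted term $\phi_j(x)^2$ is positive, which gives (b).
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:subspace} and~\ref{lem:relabel}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
	Write $q - u = \lambda v$ with $v = u_A - u$.
	This function is nonnegative on $A$ and negative elsewhere, so $\TV(u,q) = \lambda\sum_{x \in A} v(x)$, which is Eq.~\eqref{eq:sub_tv}.

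	\textbf{Step 1 (Transport).}
	Draw $X \sim u$, and let $X'$ be a uniform choice among the points of $A$ nearest to $X$.
	Translations by $V$ preserve $u$, $C$ and $A$, hence the law of $X'$, so $X' \sim u_A$.
	Replacing $X$ by $X'$ with probability $\lambda$ thus couples $u$ to $q$ at cost $\lambda\,\E_u C(\cdot,A)$.
	Equation~\eqref{eq:lip} gives the matching lower bound, because $f = C(\cdot,A)$ is $1$-Lipschitz and vanishes on $A$.

	\textbf{Step 2 (Discrepancy).}
	Let $h = Kv$.
	Translations by $V$ preserve $k$ and $v$, so $h$ is constant on $A$.
	All columns of $K$ have the same sum and $v$ has sum zero, so $\E_u h = 0$.
	Hence $v^{\top}Kv = \E_{u_A}h - \E_u h = h(x_0)$, which is Eq.~\eqref{eq:sub_mmd}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relabel}]
	Let $g(x) = Mx + s$ be a uniformly random invertible affine map.
	For $x \neq y$, the sum $g(x) + g(y) = M(x + y)$ is uniform on the nonzero strings, and $g(x)$ is uniform given $M$.
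	Thus $(g(x),g(y))$ is a uniform pair of distinct strings.
	With $\bar k$ the mean off-diagonal entry of $K$,
	\begin{align*}
		\E_g\, v_g^{\top}Kv_g &= \sum_{x,y} v(x)v(y)\,\E_g\, k(g(x),g(y))\\
		&= \|v\|_2^2 + \bar k\sum_{x \neq y} v(x)v(y) = (1 - \bar k)\,\|v\|_2^2,
	\end{align*}
	where the last step uses $\sum_x v(x) = 0$.
	Since $0 \leq \mathbf{1}^{\top}K\mathbf{1} = N + N(N-1)\bar k$, we have $1 - \bar k \leq N/(N-1)$, and some $g$ satisfies Eq.~\eqref{eq:relabel}.
	For $k_*$ the form does not depend on $g$ and $\bar k = -1/(N-1)$, so equality holds.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:window}--\ref{thm:redundancy}}\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
	The bits of a uniform string differ from those of $x_0$ independently with probability $1/2$, so $\E_u d_H(\cdot,x_0) = n/2$ and $\E_u k(x_0,\cdot) = c^n$.
	Lemma~\ref{lem:subspace} with $A = \{x_0\}$ gives (a)--(c).
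	For $\lambda$ as in Eq.~\eqref{eq:interval}, part (a) gives the first condition of Eq.~\eqref{eq:mismatch}, and part (c) with Eq.~\eqref{eq:condition} gives the second.
	Solving Eq.~\eqref{eq:condition} for $\eta$ gives $\eta_{\max}(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
	The subspace $A = \{\chi_S = 1\}$ has $u_A = (1 + \chi_S)/N$, so Lemma~\ref{lem:subspace} applies to $q_{S,\beta}$ with $x_0 = 0$ and $\lambda = \beta$.

	(a) Half of the strings lie in $A$, and the others are at distance one from it.
	Equations~\eqref{eq:sub_tv} and~\eqref{eq:sub_w} both give $\beta/2$.

	(b) By independence of the bits, the bracket in Eq.~\eqref{eq:sub_mmd} is
	\begin{equation*}
		\E_{X \sim u}\Bigl[\,\prod_{i \in S}(-t)^{X_i}\prod_{i \notin S} t^{X_i}\Bigr] = b^{\,r} c^{\,n-r}.
	\end{equation*}
	At $\gamma = 1/n$, $b = (2n)^{-1} + O(n^{-2})$ and $c = 1 - b$, so $(n - r)\ln c = -\tfrac12 + O(n^{-1})$ and the asymptotic form follows.

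	(c) Apply Lemma~\ref{lem:relabel} to $v = \beta\chi_S/N$, which has $\|v\|_2^2 = \beta^2/N$.
	A nonconstant affine function over $\mathbb{F}_2$ remains one after composition with $g^{-1}$, so $v_g = \pm(q_{S',\beta} - u)$ for some $S' \neq \varnothing$.
	Equation~\eqref{eq:relabel} is then Eq.~\eqref{eq:minimax}, and for $k_*$ the identity map gives equality at every $S$.

	It remains to check the descriptive claims.
	The support is full because $\beta < 1$.
	A marginal on fewer than $|S|$ qubits sums over some bit of $S$, which cancels $\chi_S$.
	For the circuit, which is that of Ref.~\cite{LH2026}, fix $j \in S$ and prepare the product distribution $[1 + \beta(-1)^{x_j}]/N$ with one rotation per qubit.
	A CNOT into $j$ from each other qubit of $S$ turns $(-1)^{x_j}$ into $\chi_S(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:redundancy}]
	Consecutive terms of $1, t, t^2, \dots$ differ by at most $1 - t$, so each row $k(x,\cdot)$ is $(1 - t)$-Lipschitz for $d_H$.
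	By Eq.~\eqref{eq:lip}, every entry of $K(p - q)$ has modulus at most $(1 - t)\W(p,q)$.
	Hence
	\begin{equation*}
		(p - q)^{\top}K(p - q) \leq \|p - q\|_1\,(1 - t)\,\W(p,q).
	\end{equation*}
	This is Eq.~\eqref{eq:mixed}, and $\TV \leq \W$ gives Eq.~\eqref{eq:redundancy}.

	The adjacent pair has $\TV = \W = w$ and $\MMD_k^2 = 2(1 - t)w^2$, so it attains both bounds.
	If $\tau_{\MMD} \geq 2(1 - t)\tau_{\W}^2$, then by Eq.~\eqref{eq:redundancy} no pair satisfies Eq.~\eqref{eq:mismatch}.
	Otherwise the adjacent pair with $w = \tau_{\W}$ satisfies it for every $\eta > 0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Liu2018}
J.-G. Liu and L. Wang, Differentiable learning of quantum circuit Born machines, Phys. Rev. A \textbf{98}, 062324 (2018).

\bibitem{Benedetti2019}
M. Benedetti, D. Garcia-Pintos, O. Perdomo, V. Leyton-Ortega, Y. Nam, and A. Perdomo-Ortiz, A generative modeling approach for benchmarking and training shallow quantum circuits, npj Quantum Inf. \textbf{5}, 45 (2019).

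\bibitem{Gretton2012}
A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola, A kernel two-sample test, J. Mach. Learn. Res. \textbf{13}, 723 (2012).

\bibitem{LH2026}
V. Leyton-Ortega and K. Hamilton, Certifying quantum generative models beyond the Fisher trace, arXiv:2611.18955 (2026).

\bibitem{Rudolph2024}
M. S. Rudolph, S. Lerch, S. Thanasilp, O. Kiss, O. Shaya, S. Vallecorsa, M. Grossi, and Z. Holmes, Trainability barriers and opportunities in quantum generative modeling, arXiv:2305.02881 (2023).

\bibitem{Kurkin2025}
A. Kurkin, K. Shen, S. Pielawa, H. Wang, and V. Dunjko, Universality and kernel-adaptive training for classically trained, quantum-deployed generative models, arXiv:2510.08476 (2025).

\bibitem{Sriperumbudur2010}
B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Sch\"olkopf, and G. R. G. Lanckriet, Hilbert space embeddings and metrics on probability measures, J. Mach. Learn. Res. \textbf{11}, 1517 (2010).

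\bibitem{Vayer2023}
T. Vayer and R. Gribonval, Controlling Wasserstein distances by kernel norms with application to compressive statistical learning, J. Mach. Learn. Res. \textbf{24} (2023), arXiv:2112.00423.

\bibitem{Pollard1982}
D. Pollard, Quantization and the method of $k$-means, IEEE Trans. Inf. Theory \textbf{28}, 199 (1982).

\bibitem{Canas2012}
G. D. Canas and L. A. Rosasco, Learning probability measures with respect to optimal transport metrics, in \emph{Advances in Neural Information Processing Systems} (2012), pp.~2492--2500, arXiv:1209.1077.

\bibitem{Carter1979}
J. L. Carter and M. N. Wegman, Universal classes of hash functions, J. Comput. Syst. Sci. \textbf{18}, 143 (1979).

\bibitem{Lehmann2005}
E. L. Lehmann and J. P. Romano, \emph{Testing Statistical Hypotheses}, 3rd ed. (Springer, New York, 2005).

\bibitem{Facchi2010}
P. Facchi, R. Kulkarni, V. I. Man'ko, G. Marmo, E. C. G. Sudarshan, and F. Ventriglia, Classical and quantum Fisher information in the geometrical formulation of quantum mechanics, Phys. Lett. A \textbf{374}, 4801 (2010).

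\bibitem{Mari2021}
A. Mari, T. R. Bromley, and N. Killoran, Estimating the gradient and higher-order derivatives on quantum hardware, Phys. Rev. A \textbf{103}, 012405 (2021), arXiv:2008.06517.

\bibitem{Braunstein1994}
S. L. Braunstein and C. M. Caves, Statistical distance and the geometry of quantum states, Phys. Rev. Lett. \textbf{72}, 3439 (1994).

\end{thebibliography}

\end{document}
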